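# Tail States of a One-Dimensional Imaginary Potential by Completing a Square

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the results of Izyumov and Simons on the optimal fluctuation of an imaginary scalar potential in one dimension. For every non-real eigenvalue $x+iy$, their non-linear Schrödinger equation follows from the variation of a Wronskian. For $x>0$ and $|y|/x\to0$, the minimal energy and the shape of the state follow from completing a square, without an ansatz and without solving that equation. As a complement, we compute the density of states for white noise, with a randomized boundary condition, in the weak-disorder scaling limit. Its tail has the predicted exponent.

&nbsp;

The outer parts of the spectrum of a disordered system are filled by states bound to rare fluctuations of the potential. For Hermitian operators, these states are described by finding the most probable fluctuation that produces a given eigenvalue [1]. Izyumov and Simons [2] extended this method to non-Hermitian operators, and worked it out for an imaginary scalar potential, a model that arises in polymer statistics and in magnetic relaxation. Marchetti and Simons [3] later used field theory to treat a different regime, in which a stronger real random potential is also present.

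The derivation in Ref. [2] is the only one known to us. It varies a functional determinant with the help of a biorthogonal spectral decomposition, and refers elsewhere for the reduction to a single non-linear equation. It then assumes that the localized solution is unique, inserts a wavepacket ansatz, averages, and integrates the resulting cubic system through its Hamiltonian structure. In this letter we replace the determinant by a Wronskian, and obtain the minimum from one integral identity. The identity holds for all potentials, so it also shows that the minimum is global.

The ideas behind the argument have a history. Completing a square to expose a boundary term is Bogomolny's device [4]. Non-linear equations for extremal complex eigenvalues go back to the work of Harrell and Svirsky on resonances [5]. Karabash, Koch and Verbytskyi [6] treated resonance optimization as a control problem on the Riemann sphere, a point of view that we adopt.

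The model is
$$
-\psi''+iV(t)\psi=\epsilon\psi,\qquad \epsilon=x+iy,\quad y\ne0, \tag{1}
$$
on the line. A non-zero solution is *localized* if $\psi,\psi'\in L^2$. A real potential $V\in L^2$ is *admissible* if it has a localized solution. It is *optimal* if, among admissible potentials, it minimizes the energy
$$
W=\frac12\int V^2\,dt .
$$
The symmetry $(V,\psi,\epsilon)\to(-V,i\bar\psi,\bar\epsilon)$ allows us to take $y>0$. We will prove the results of Ref. [2] in the following form.

**(A)** *For any non-real $\epsilon$, every optimal potential has a localized solution with*
$$
V=\operatorname{Re}\psi^2. \tag{2}
$$

**(B)** *For $x>0$ and sufficiently small $y/x$, optimal potentials exist, and*
$$
W_{\min}=\alpha\,y\sqrt x\,[1+O(y/x)],\qquad \alpha=\frac4{\sqrt6}\log(5+2\sqrt6). \tag{3}
$$
*As $y/x\to0$, every solution in* (A) *satisfies, up to a translation and a sign, and uniformly in $t$,*
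$$
\frac{\psi(t)}{\sqrt{2y}}=\sum_\pm\varphi_\pm\Big(\frac{yt}{2\sqrt x}\Big)e^{\pm i\sqrt x\,t}+o(1),
\qquad
\varphi_\pm(\tau)=\frac{e^{\pm\tau}}{\sqrt{2+\cosh^22\tau}} . \tag{4}
$$

For Gaussian disorder with $\langle V(t)V(t')\rangle=\gamma\delta(t-t')$, Ref. [2] adopts the rule $\rho\sim\exp(-W_{\min}/\gamma)$ for the density of states. With that rule, Eq. (3) is the tail law
$$
\rho\sim\exp[-\alpha|y|/\Delta(x)],\qquad \Delta(x)=\gamma/\sqrt x\ll|y|\ll x . \tag{5}
$$
Our proofs do not use the rule. At the end of the letter we confirm the exponent directly in the weak-disorder scaling limit.

We begin with (A). Let $V$ be optimal, with localized solution $\psi$. For a real, continuous, compactly supported $h$, let $\psi_h$ be the solution for the potential $V+h$ that equals $\psi$ to the left of the support of $h$. To the right of the support, the Wronskian is the constant
$$
D(h)=\psi\psi_h'-\psi'\psi_h=i\int h\,\psi\psi_h\,dt .
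$$
If $D(h)=0$, then $\psi_h$ is a multiple of $\psi$ there, so $V+h$ is admissible. On any finite-dimensional space of perturbations, $D$ is smooth, and its differential at zero is $h\mapsto i\int h\psi^2dt$.

The values of this differential span $\mathbb C$ over $\mathbb R$. Otherwise $\psi^2$ would be a fixed complex multiple of a real function, and the phase of $\psi$ would be constant between its isolated zeros. Then $\psi''/\psi=iV-\epsilon$ would be real, so that $V=y$ almost everywhere, contradicting $V\in L^2$.

Fix two perturbations whose images span $\mathbb C$, and apply Lagrange's rule in the span of these two and an arbitrary $h$. It gives $\int Vh=\operatorname{Re}(\mu\int\psi^2h)$, where $\mu\in\mathbb C$ is determined by the first two perturbations. Thus $V=\operatorname{Re}(\mu\psi^2)$. Since $V=0$ is not admissible, $\mu\neq0$, and absorbing $\sqrt\mu$ into $\psi$ proves (A).

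For (B) we make an exact change of variables. Write $\sqrt\epsilon=\kappa=k+i\eta=|\kappa|e^{i\theta}$, where $\theta=\frac12\arctan(y/x)$ is small, and put
$$
\psi=a+b,\quad \psi'=i\kappa(a-b),\quad \tau=\eta t,\quad V=2\eta|\kappa|\,v,\quad \omega=\cot\theta .
$$
Dots and $L^2$ norms will refer to $\tau$, and constants in $O(\cdot)$ are absolute throughout the proof of (B). Equation (1) becomes
$$
\dot a=(i\omega-1)a+e^{-i\theta}v\,(a+b),\qquad
\dot b=(1-i\omega)b-e^{-i\theta}v\,(a+b). \tag{6}
$$
The energy is $W=2\eta|\kappa|^2\|v\|^2=y\sqrt x\,[1+O(\theta^2)]\,\|v\|^2$. We must therefore show that $\min\|v\|^2=\alpha+O(\theta)$.

To any non-zero solution we attach an intensity and a point on the unit sphere,
$$
N=|a|^2+|b|^2,\qquad u=\frac{|a|^2-|b|^2}{N},\qquad \zeta=\frac{2a\bar b}{N},\qquad u^2+|\zeta|^2=1 .
$$
Differentiation gives
$$
\dot u=-2|\zeta|^2+2gv,\qquad
\dot N/N=-2u+O(|v|),\qquad
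\dot\zeta=(2i\omega+2u)\zeta+O(|v|), \tag{7}
$$
where
$$
g=(|\zeta|^2+\operatorname{Re}\zeta)\cos\theta+u\operatorname{Im}\zeta\,\sin\theta,\qquad |g|\le2|\zeta| .
$$
Since $2gv\le|\zeta|^2+4v^2$, the first equation implies, on any interval $I$,
$$
\int_I|\zeta|^2\le2+4\int_Iv^2 . \tag{8}
$$
If $v\in L^2$, then $1-u^2$ and $\dot u$ are integrable, so $u$ tends to $1$ or $-1$ at each end of the line. The second equation gives $\log N=-2u(\pm\infty)\tau+o(|\tau|)$ as $\tau\to\pm\infty$. Hence, *for $v\in L^2$, a solution is localized exactly when $u(-\infty)=-1$ and $u(+\infty)=1$.*

The problem is thus to carry $u$ from one pole to the other at least cost. For any $f$, the first of Eqs. (7) gives
$$
v^2=f\dot u+(v-fg)^2-R,\qquad R=f^2g^2-2f|\zeta|^2 . \tag{9}
$$
The phase of $\zeta$ rotates rapidly. At $\theta=0$, the mean of $g^2$ over that phase is $|\zeta|^2(|\zeta|^2+\frac12)$. We make the mean of $R$ vanish by choosing
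$$
f=\frac2{|\zeta|^2+\frac12}=\frac{4}{3-2u^2},\qquad F(u)=\int_0^uf\,du .
$$
The constant in Eq. (3) appears at once:
$$
F(1)-F(-1)=\int_{-1}^1\frac{4\,du}{3-2u^2}=\alpha .
$$

With this choice, $R=f^2\operatorname{Re}(2|\zeta|^2\zeta+\frac12\zeta^2)+O(\theta|\zeta|^2)$. The function $G(\zeta)=f^2\operatorname{Im}(|\zeta|^2\zeta+\frac18\zeta^2)$ is bounded and has gradient $O(|\zeta|)$. The third of Eqs. (7) therefore gives
$$
R=\dot G/\omega+O(\theta)\,(|\zeta|^2+v^2).
$$
Integrating Eq. (9) and using Eq. (8), we obtain, for every non-zero solution and every interval $I=[\tau_1,\tau_2]$,
$$
\boxed{\ \int_Iv^2=F(u(\tau_2))-F(u(\tau_1))+\int_I(v-fg)^2+O(\theta)\Big(1+\int_Iv^2\Big).\ } \tag{10}
$$

Both bounds follow from this identity. For a localized solution, we let $I$ exhaust the line and find
$$
\|v\|^2=\alpha+\|v-fg\|^2+O(\theta)(1+\|v\|^2). \tag{11}
$$
Thus every admissible potential has $\|v\|^2\ge\alpha-O(\theta)$.

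Conversely, *define* a potential by substituting $v=fg$ into Eq. (6) and solving with $a(0)=b(0)=1$. Since $fg$ is smooth and bounded for $(a,b)\ne0$, the solution exists for all $\tau$. Now Eq. (10) gives $\|v\|^2\le\alpha+O(\theta)$. As its left side is non-negative and $F'\ge4/3$, it also gives
$$
u(\tau_2)\ge u(\tau_1)-O(\theta)\qquad(\tau_1<\tau_2). \tag{12}
$$
Since $u(0)=0$, this forces $u(\pm\infty)=\pm1$. The potential is therefore admissible, and the infimum of $W$ has the value (3).

To see that the infimum is attained, introduce the envelopes $A=e^{-i\omega\tau}a$ and $B=e^{i\omega\tau}b$, which obey
$$
\dot A+A=e^{-i\theta}v\,(A+e^{-2i\omega\tau}B),\qquad
\dot B-B=-e^{-i\theta}v\,(B+e^{2i\omega\tau}A). \tag{13}
$$
Along a minimizing sequence, translate and normalize the solutions so that $\max N=N(0)=1$. Then $\|A\|^2+\|\dot A\|^2=\|\dot A+A\|^2\le2\|v\|^2$, and likewise for $B$. Along a subsequence, $v$ converges weakly in $L^2$, while $A,B$ converge weakly in $H^1$ and locally uniformly. The limit is a localized solution with $N(0)=1$. Its potential is optimal, by weak lower semicontinuity of the norm.

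The same square determines the shape of the state. Take any sequence of optimal potentials with $\theta\to0$. By Eq. (11), $\|v-fg\|^2=O(\theta)$, so Eq. (12) again holds. Place the origin at a zero of $u$, and normalize $N(0)=2/3$. By Eqs. (7) and (13), on bounded intervals $\log N$ is uniformly bounded and $A,B$ are equicontinuous. Since $a/b=e^{2i\omega\tau}A/B$, a further shift of at most $\pi/\omega$ and a constant phase factor arrange that $A(0),B(0)\to1/\sqrt3$.

Consider any locally uniform subsequential limit of $A,B$. In the integrated form of Eq. (13), we may replace $v$ by $f\,[\,|Z|^2+\operatorname{Re}(Ze^{2i\omega\tau})]$, where $Z=2A\bar B/N$, at a cost $o(1)$. The oscillating terms disappear by the Riemann–Lebesgue lemma. Using $ZB=(1-u)A$, $\bar ZA=(1+u)B$ and $f\,(|Z|^2+\frac12)=2$, we find in the limit
$$
\dot A=(1-\tfrac12fu)A,\qquad \dot B=(-1-\tfrac12fu)B .
$$
Hence $A/B=e^{2\tau}$ and $u=\tanh2\tau$. Then $fu=\frac{d}{d\tau}\log(2+\cosh^22\tau)$, so $(A,B)=(\varphi_+,\varphi_-)$. The whole sequence therefore converges to this limit. The convergence is uniform on the line: for small $\theta$, Eq. (12) gives $\pm u\ge\frac12$ when $\pm\tau\ge1$, and Eq. (7) then gives $N=O(e^{-|\tau|/2})$.

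Only the amplitude remains to be fixed. Put $\Psi=\varphi_+e^{i\omega\tau}+\varphi_-e^{-i\omega\tau}$, so that our normalized solution is $\psi=\Psi+o(1)$. In $L^2(-1,1)$,
$$
v=fg+o(1)=\frac{4(1+\cosh2\tau\cos2\omega\tau)}{2+\cosh^22\tau}+o(1)=2\operatorname{Re}\Psi^2+o(1).
$$
By (A), also $v=2\operatorname{Re}(\mu\psi^2)$ for some $\mu$, so $\operatorname{Re}[(\mu-1)\psi^2]\to0$ in this space. Uniformly for $|c|=1$, the harmonics $e^{\pm2i\omega\tau}$ give
$$
\int_{-1}^1[\operatorname{Re}(c\psi^2)]^2\ge\frac12\int_{-1}^1(\varphi_+^2-\varphi_-^2)^2-o(1).
$$
It follows that $\mu\to1$. The solution normalized by Eq. (2) is thus $\pm(4\eta|\kappa|\mu)^{1/2}\psi=\pm\sqrt{2y}\,[\Psi+o(1)]$. Finally, $k=\sqrt x\,[1+O(\theta^2)]$ and $\eta=y/2k$. Because the envelopes decay exponentially, replacing $k$ by $\sqrt x$ changes $\Psi$ by $O(\theta)$. This proves Eq. (4), and completes the proof of (B).

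We add a direct calculation of the density of states, which is not needed for (A) or (B). It follows the route of Thouless [7], through the Lyapunov exponent. Kazakopoulos and Moustakas [8] used this route to obtain a closely analogous formula for the random Zakharov–Shabat operator. The averaging uses the standard perturbed test function method [9].

Let $V$ be white noise of strength $\gamma$ on $[0,L]$. Impose $\psi(0)=0$ and $c_1\psi(L)+c_2\psi'(L)=0$, where $(c_1,c_2)$ is independent of $V$ and uniform on the unit sphere of $\mathbb C^2$. Let $\rho_L$ be the mean density of eigenvalues per unit length. With $\psi'(0)=1$, the eigenvalues are the zeros of the entire function $c_1\psi(L)+c_2\psi'(L)$ of $\epsilon$. They are counted by $(2\pi)^{-1}$ times the Laplacian of the logarithm of its modulus. Averaging, and using the unitary invariance of $(c_1,c_2)$, gives the distributional identity
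$$
\rho_L=\frac{\partial_x^2+\partial_y^2}{2\pi}\,\lambda_L,\qquad
\lambda_L=\frac1{2L}\big\langle\log(|\psi(L)|^2+|\psi'(L)|^2)\big\rangle . \tag{14}
$$

Keep $x$ and $s=y/\Delta(x)$ in compact subsets of $(0,\infty)$, on which constants may now depend. Then $\theta=O(\gamma)$, and $v$ is white noise of strength $1/(2s)+O(\theta^2)$. The matrix multiplying $v$ in Eq. (6) has square zero, so the Itô and Stratonovich interpretations agree. Write the right side of Eq. (6) as the vector field $X_0+vX$. The generator is then $\mathcal L=X_0+[1/(4s)+O(\theta^2)]X^2$. Up to smooth terms of order $\theta$,
$$
X\log N=2u,\qquad Xu=2(|\zeta|^2+\operatorname{Re}\zeta),\qquad X\zeta=-2u(1+\zeta).
$$

With the same $F$ as before, and primes now denoting $d/du$, define
$$
w(u)=\frac{e^{sF(u)}-\cosh(\alpha s/2)}{\sinh(\alpha s/2)},\qquad
\chi'(u)=\frac{w-u}{2(1-u^2)},\qquad
\Phi=\tfrac12\log N+\chi(u).
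$$
Since $w(\pm1)=\pm1$, the function $\chi$ is smooth on $[-1,1]$. We have $X_0\Phi=-w$ and, to leading order, $X\Phi=w+2\chi'\operatorname{Re}\zeta$. To that order, the mean of $X^2\Phi$ over the phase of $\zeta$ is
$$
2(1-u^2)w'+[2(1-u^2)\chi']'=4w'/f-1 .
$$
Using $w'=sf\,[w+\coth(\alpha s/2)]$, we obtain
$$
\mathcal L\Phi=\coth\frac{\alpha s}2-\frac1{4s}+\operatorname{Re}[p(u)\zeta+q(u)\zeta^2]+O(\theta),
$$
with smooth real $p,q$. Subtracting $\operatorname{Im}(p\zeta+\frac12q\zeta^2)/(2\omega)$ from $\Phi$ removes the oscillating term at a cost $O(\theta)$. The corrected function differs from $\frac12\log N$ by a bounded amount, and its derivative along $X$ is bounded. Taking expectations in Itô's formula at $\tau=\eta L$ therefore yields
$$
\lambda_L=\frac\gamma{2x}\Big[s\coth\frac{\alpha s}2-\frac14+O(\gamma)\Big]+O(1/L).
$$

In the variables $x$ and $Y=y/\gamma$, we have $s=Y\sqrt x$, and the Laplacian in Eq. (14) is $\gamma^{-2}(\partial_Y^2+\gamma^2\partial_x^2)$. We conclude that, *for the stated boundary condition, as $L\to\infty$ and then $\gamma\to0$,*
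$$
4\pi\gamma\,\rho_L\big(x+is\Delta(x)\big)\longrightarrow
\frac{d^2}{ds^2}\Big[s\coth\frac{\alpha s}2\Big]
=\alpha\,\frac{(\alpha s/2)\coth(\alpha s/2)-1}{\sinh^2(\alpha s/2)} \tag{15}
$$
*as distributions on $x,s>0$.* Precisely, against each test function, the upper limit in $L$ of the absolute error tends to zero with $\gamma$. For large $s$, the right side is asymptotic to $2\alpha^2s\,e^{-\alpha s}$. This gives Eq. (5), together with its prefactor, when the weak-disorder limit is taken first. We do not claim uniformity when $s$ grows as $\gamma\to0$.

In summary, the non-linear equation of Izyumov and Simons is Lagrange's rule for a Wronskian. For $|y|\ll x$, their constant $\alpha$ is the least cost of carrying a point between the poles of a sphere, and their wavepacket is the trajectory on which the square in Eq. (10) vanishes. The argument is one-dimensional. It does not address the extensions to higher dimensions and to the passive scalar, which Ref. [2] quotes from separate work.

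---

[1] I. M. Lifshitz, Adv. Phys. **13**, 483 (1964); B. I. Halperin and M. Lax, Phys. Rev. **148**, 722 (1966); J. Zittartz and J. S. Langer, Phys. Rev. **148**, 741 (1966).

[2] A. V. Izyumov and B. D. Simons, Phys. Rev. Lett. **83**, 4373 (1999); arXiv:cond-mat/9910163.

[3] F. M. Marchetti and B. D. Simons, arXiv:cond-mat/0110467.

[4] E. B. Bogomolny, Sov. J. Nucl. Phys. **24**, 449 (1976).

[5] E. M. Harrell and R. Svirsky, Trans. Amer. Math. Soc. **293**, 723 (1986).

[6] I. M. Karabash, H. Koch and I. V. Verbytskyi, arXiv:1808.09186.

[7] D. J. Thouless, J. Phys. C **5**, 77 (1972). For non-Hermitian operators, see B. Derrida, J. L. Jacobsen and R. Zeitak, arXiv:cond-mat/9906235, and I. Ya. Goldsheid and B. A. Khoruzhenko, arXiv:math-ph/0312022.

[8] P. Kazakopoulos and A. L. Moustakas, arXiv:0706.3129.

[9] G. C. Papanicolaou, D. Stroock and S. R. S. Varadhan, *Martingale approach to some limit theorems*, Duke Univ. Math. Ser. III (1977).
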